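# Multiview Representation Learning via View Sparsification: The Joint Description Length Bounds the Number of Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed multiview representation learning, $K$ clients encode their views separately and a server predicts a target from their latent variables. Recent work regularizes such systems by the joint minimum description length (MDL) of the latent variables, which charges information once, however many clients repeat it. We show that this criterion limits the number of views that can be exploited. For arbitrarily dependent views and arbitrary encoders with a joint MDL of $J$ nats per sample, all but $(C/\varepsilon)^{O(1)}e^{O(J/\varepsilon)}$ clients can be silenced, where $C$ is the number of classes. The remaining clients draw repeatedly from their original encoders. On average the MDL does not increase, and the risk increases by at most $\varepsilon$. The bound does not involve $K$, the order of its exponent is optimal, and it also holds for regression in any dimension. It follows that redundancy can save an exponential amount of description length, and never more. We also obtain a compression theorem for simultaneous messages that is independent of the number of senders, and a sample complexity that is logarithmic in $K$, with a matching lower bound.

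## I. Introduction

Which property of a representation makes it generalize is a long-standing question in learning theory. The information bottleneck [2] and its variational form [3] measure a representation by the information it retains about the input. A more recent line of work bounds the generalization error by the MDL of the latent variables, and derives regularizers from these bounds [4], [5].

In the *distributed multiview* setting, each of $K$ clients sees one view of the input and encodes it without hearing from the others. For conditionally independent views and long blocks, the trade-off between rate and relevance is known [6], [7]. Sefidgaran, Krasnowski and Zaidi [1] consider per-sample encoders and arbitrary views. They ask whether the encoders should be redundant or complementary, and which regularizer should be used. Since the joint MDL is the sum of the per-view MDLs minus a redundancy term, they argue for redundancy and for a joint prior.

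That argument compares two penalties on the same encoders. It leaves open what a joint budget can achieve once the encoders are optimized, and how much more a per-view budget must pay for the same accuracy. A joint budget seems to offer two cheap ways of using many views. Any number of clients may repeat the same information, and each of $K$ clients may add a signal costing $1/K$. One might therefore expect the gap to grow without limit in $K$. We show that it does not: whatever can be predicted with bounded joint MDL can be predicted from boundedly many views.

The closest earlier results need more structure. Spectral sparsification [8] reweights a few linear Gaussian measurements so that they replace many. Friedgut's junta theorem [9] has a similar exponential form, but concerns total influence under the uniform measure. Ben-David and Blais [10] replace non-adaptive noisy queries to bits by exact queries, with a cost that is additive over queries and gives no credit for redundancy. In communication complexity, two-party protocols can be compressed to a length exponential in their information cost [11], and one-shot compression with two senders is studied in [12]. The multiparty compression of [13] carries a factor equal to the number of parties, and the AND function separates information from communication [14]. We know of no earlier upper bound in terms of the joint information alone that holds for any number of arbitrarily dependent views.

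**Contributions.**

- **View sparsification.** Every multiview representation can be replaced by one with $(C/\varepsilon)^{O(1)}e^{O(J/\varepsilon)}$ active clients, no larger MDL, and nearly the same risk (Theorem 1). The order $J/\varepsilon$ is necessary (Theorem 2). The statement fails if the encoders may communicate (Remark 3).
- **The value of redundancy.** For binary labels, the per-view MDL needed to match a joint MDL of $J\ge1$ is $e^{\Theta(J/\varepsilon)}$ in the worst case. So is the total number of bits sent to the server (Corollary 4).
- **Generalization.** With $(C/\varepsilon)^{O(1)}e^{O(J/\varepsilon)}(b+\log 2K)$ samples, one can compete with all encoders of joint MDL at most $J$ and all decoders. Here $b$ is the number of bits describing *one* encoder (Theorem 5).

**Notations.** Logarithms are natural unless indicated, $[n]=\{1,\dots,n\}$, and all spaces are standard Borel. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We write $D$ for the Kullback–Leibler divergence, $\mathrm{TV}$ for total variation, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathrm{TV}^2\le H^2\le D$, and that $H^2$ is convex in each argument and subadditive over products. We often use

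$$P\Big(\log\frac{dP}{dQ}>L\Big)\le\frac{2D(P\|Q)}{L},\qquad L\ge2. \tag{1}$$

This is Markov's inequality for $\iota-1+e^{-\iota}$, where $\iota=\log(dP/dQ)$. That variable is nonnegative and has $P$-mean at most $D(P\|Q)$.

## II. Problem setup

**Data.** The views $X=(X_1,\dots,X_K)$ and the target $Y$ have an arbitrary joint distribution.

**Distributed setup.** Client $k$ draws $U_k$ from a distribution $P_{k,x}$ that depends on $x$ only through $x_k$. Given $(X,Y)=(x,y)$, the representation $U=(U_1,\dots,U_K)$ has law $P_x=\bigotimes_kP_{k,x}$. A client is *active* if its output law depends on its view.

**Classification.** Here $Y\in[C]$, and the loss is any function $\ell:[C]\times\mathcal A\to[0,1]$ with $\mathcal A$ countable. We set $Y_0=Y$.

**Regression.** Here $Y$ and the prediction $a$ lie in the ball of radius $1/2$ about the origin of a Euclidean space, and $\ell(y,a)=\|y-a\|^2$. We set $C=1$ and let $Y_0$ be constant.

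**Risks.** For an observation $O$, let $\mathcal L(O)=\inf_{a(\cdot)}\mathbb E\,\ell(Y,a(O))$ be the risk of the best decoder.

**Description lengths.** The regularizers of [1] charge $\mathbb E\,D(P_X\|Q_{Y_0})$ per sample, for priors $Q_1,\dots,Q_C$. Minimizing over all priors, and over priors that factor across views, gives respectively

$$\mathrm{MDL}(U)=I(X;U\mid Y_0),\qquad \mathrm{MDL}_{\rm marg}(U)=\sum_kI(X_k;U_k\mid Y_0).$$

The difference $\mathrm{MDL}_{\rm marg}(U)-\mathrm{MDL}(U)\ge0$ measures the redundancy of $U$. Any particular joint prior, such as the Gaussian product mixture of [1], gives an upper bound on $\mathrm{MDL}(U)$.

**Reweighted representations.** For nonnegative integers $m=(m_1,\dots,m_K)$, let $U^m$ be the representation in which client $k$ sends $m_k$ independent draws from $P_{k,X}$. Its conditional law is $P_x^m=\bigotimes_kP_{k,x}^{\otimes m_k}$, and we use the same notation for other product measures. A client with $m_k=0$ is silent. For a Gaussian encoder with fixed covariance, $m_k$ draws are equivalent to one draw with the covariance divided by $m_k$.

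## III. View sparsification for multiview representation learning

### A. Upper bound

**Theorem 1.** *There is an absolute constant $c$ with the following property. Consider a classification or regression problem and encoders with $\mathrm{MDL}(U)\le J<\infty$. Let $0<\varepsilon\le1/2$ and*

$$s=(C/\varepsilon)^c\,e^{cJ/\varepsilon}.$$

*Then there is a random vector $m\in\{0,\dots,K\}^K$, independent of the data and with at most $s$ nonzero entries, such that*

$$\mathbb E_m\,\mathrm{MDL}(U^m)\le\mathrm{MDL}(U),\qquad \mathbb E_m\,\mathcal L(U^m)\le\mathcal L(U)+\varepsilon .$$

*In classification, the same law of $m$ works for all losses.*

The server knows $m$. The randomness can be removed: for a given loss and $\lambda\ge0$, some fixed $m$ increases $\mathcal L+\lambda\,\mathrm{MDL}$ by at most $\varepsilon$. The number $s$ does not depend on $K$ or on the dimensions of the views, the latent variables or the regression target.

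The theorem also covers the relevance used in the information bottleneck. Apply it to the rescaled logarithmic loss, with predictions restricted to a countable dense set of probability vectors whose entries are at least $\varepsilon/C$. This gives $\mathbb E_mI(Y;U^m)\ge I(Y;U)-O(\varepsilon\log(C/\varepsilon))$.

**Sketch of proof of Theorem 1.** The full proof is in Section V.

*Step 1 (Cells).* We divide most inputs into $Ce^{O(J/\varepsilon)}\varepsilon^{-O(1)}$ cells. Each cell has one product prior, and the average divergence of $P_X$ from it is $O(J)$ up to a negligible term.

*Step 2 (Rare deviations).* A client may occasionally be much farther from the prior than it usually is. Such deviations can account for most of the MDL, and sampling would miss them. We show that all of them can be erased at once with little effect on the risk. This is the main step.

*Step 3 (Sampling).* We group nearby cells and sample the clients with importance weights. The sampled clients identify the group.

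*Step 4 (Replacement).* Within a group, every client that may be dropped sends a uniformly weak signal. One draw of such a signal is worth almost the same as $r$ draws sent with probability $1/r$. $\square$

### B. Lower bound

**Theorem 2.** *Let $J\ge1$, $0<\varepsilon\le1/8$ and $K=\lfloor e^{(J-\log2)/(2\varepsilon)}\rfloor$. There is a problem with a binary label, $K$ binary views and the 0–1 loss such that:*

1. *some representation has zero risk and $\mathrm{MDL}\le J$;*
2. *every representation of risk at most $\varepsilon$ has at least $K/2$ active clients and $\mathrm{MDL}_{\rm marg}\ge K/8$.*

*For randomly chosen encoders, the second statement holds in expectation.*

The proof is in Section VI. A polynomial dependence on $C$ is also needed. If $Y$ is uniform on $[C]$ and $X_k=\mathbb 1\{Y=k\}$, then $U=X$ has zero MDL and zero risk, while $s$ views give accuracy at most $(s+1)/C$.

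### C. Communicating encoders

**Remark 3.** No bound independent of $K$ holds if the clients share randomness that is hidden from the server. None holds either if they speak in two rounds and can hear the first. Both examples are given in the Appendix.

## IV. Regularizers and generalization bounds

### A. Joint and marginal-only regularizers

**Corollary 4.** *Let $\varepsilon$, $J$ and $s$ be as in Theorem 1.*

1. *For every data distribution and $\lambda>0$, the infimum of $\mathcal L+\lambda\,\mathrm{MDL}$ increases by at most $\varepsilon$ when only $(C/\varepsilon)^ce^{c/(\lambda\varepsilon)}$ clients may be active.*
2. *The representation of Theorem 1 satisfies $\mathbb E_m\,\mathrm{MDL}_{\rm marg}(U^m)\le sJ$.*
3. *With public randomness, the server can attain risk $\mathcal L(U)+\varepsilon$ from simultaneous prefix-free messages of total expected length $O(s(J+\log2C))$.*

*Proof.* For 1, encoders with $\mathrm{MDL}>1/\lambda$ are worse than silent ones, so Theorem 1 applies with $J=1/\lambda$. For 2, at most $s$ terms are nonzero, and each is at most $\mathrm{MDL}(U^m)$. For 3, a channel carrying $i$ bits of mutual information can be simulated exactly with public randomness and a prefix-free message of expected length at most $i+\log_2(i+1)+5$ [15]. Each active client carries at most $\mathrm{MDL}(U^m)+\log C$ nats. $\square$

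For $C=2$ and $J\ge1$, Theorem 2 matches statements 2 and 3 up to the constant in the exponent. This gives a quantitative answer to the question in [1]. On some tasks every accurate representation is redundant, and a marginal-only regularizer charges exponentially more than a joint one. On no task is the gap larger than exponential.

### B. Sample complexity

For fixed encoders and the priors of Section II, the description length of $n$ samples grows linearly in $n$. The resulting bound of [1] therefore does not tend to zero. A union bound over all encoders costs the sum of their $K$ description lengths. Theorem 1 yields a guarantee with neither drawback.

**Theorem 5.** *Consider classification with the 0–1 loss, where each client has a known family of at most $2^b$ encoders. Let $\mathcal L^*_J$ be the smallest value of $\mathcal L(U)$ over choices with $\mathrm{MDL}(U)\le J$.*

1. *For $0<\varepsilon\le1/2$, there is a learning algorithm whose expected risk is at most $\mathcal L_J^*+\varepsilon$ under every data distribution, using*
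$$n=(C/\varepsilon)^{O(1)}e^{O(J/\varepsilon)}\,(b+\log2K)$$
*i.i.d. samples. It outputs a reweighted representation and a decoder.*
2. *For $C=2$, $J\ge1$, $\varepsilon$ below an absolute constant and all sufficiently large $K$, there are families with $b=O(J/\varepsilon)$ for which any algorithm with this guarantee needs $e^{\Omega(J/\varepsilon)}\log K$ samples.*

The proof is in Section VII. The algorithm is an exhaustive search, so the result is statistical and makes no claim about running time.

## V. Proof of Theorem 1

Fix $L\ge2$ such that $\delta:=J/L+e^{-L}\le1/6$. We construct $m$ with $(Ce^L)^{O(1)}$ nonzero entries, no increase in expected MDL, and excess risk $O(\delta)$. The theorem follows by taking $L=c_0(J/\varepsilon+\log(1/\varepsilon))$ with $c_0$ a large constant. The three lemmas used below are proved in Section VIII.

**Step 1: Cells.**

**Lemma 6.** *Let $N_0=\lceil e^{2L}\rceil$. There are product measures $Q_{(y,j)}$, for $(y,j)\in[C]\times[N_0]$, such that*

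$$\mathbb E\min\Big\{L,\ \min_jD(P_X\|Q_{(Y_0,j)})\Big\}\le3J+Le^{-L}.$$

Define the *cell* $T=(Y_0,j)$, where $j$ is the first minimizing index. There are $N=CN_0$ cells, and we write $Q_t=\bigotimes_kQ_{k,t}$.

By Lemma 6, the event $D(P_X\|Q_T)<L$ has probability at least $1-3\delta\ge1/2$. Conditioning the data on it changes the risk of every representation by at most $3\delta$. In Steps 1–4 we work under this conditional law, denote risks by $\mathcal L'$, and discard cells of probability zero. Put

$$\sigma_{k,t}=\mathbb E\big[D(P_{k,X}\|Q_{k,t})\mid T=t\big].$$

Then

$$\sum_k\sigma_{k,t}\le L\quad\text{for every }t,\qquad \mathbb E\sum_k\sigma_{k,T}\le6L\delta. \tag{2}$$

**Step 2: Erasing rare deviations.** Let $\xi=(X,Y)$ and $M=e^{4L}$. Define

$$B(\xi)=\{k:\ D(P_{k,X}\|Q_{k,T})>M\sigma_{k,T}\}.$$

Markov's inequality gives $\mathbb P(k\in B\mid T)\le1/M$. Let $\tilde P_{k,\xi}=Q_{k,T}$ for $k\in B(\xi)$, and $\tilde P_{k,\xi}=P_{k,X}$ otherwise. Let $\tilde U$ and $\tilde U^m$ be the corresponding representations. They are used only in the analysis, so it does not matter that a client cannot generate them. By construction,

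$$H^2(\tilde P_{k,\xi},Q_{k,T})\le M\sigma_{k,T}. \tag{3}$$

**Lemma 7.** *Let $Q=\bigotimes_kQ_k$, and let $P_\xi=\bigotimes_kP_{k,\xi}$ be indexed by a random variable $\xi$, with $d=\mathbb E\,D(P_\xi\|Q)<\infty$. Let $B(\xi)\subseteq[K]$ satisfy $\mathbb P(k\in B)\le1/M$ for all $k$. Obtain $\tilde P_\xi$ by replacing $P_{k,\xi}$ with $Q_k$ for $k\in B(\xi)$. Let $\Lambda_\xi$ and $\tilde\Lambda_\xi$ be the densities of $P_\xi$ and $\tilde P_\xi$ with respect to $Q$. Then, for every Euclidean vector $\omega(\xi)$ of norm at most one,*

$$\int\big\|\mathbb E_\xi[\omega(\xi)(\Lambda_\xi-\tilde\Lambda_\xi)]\big\|\,dQ\le\frac{4d}{L}+2\sqrt{\frac{e^Ld}{M}}. \tag{4}$$

Fix $m$ and a cell $t$. Apply the lemma conditionally on $T=t$, with reference $Q_t^m$ and with the draws of each client forming one coordinate. Then $d=\sum_km_k\sigma_{k,t}$. The conditional risks of a decoder $a(\cdot)$ on $U^m$ and on $\tilde U^m$ differ by

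$$\int\mathbb E\big[\ell(Y,a(u))(\Lambda_\xi-\tilde\Lambda_\xi)(u)\mid T=t\big]\,dQ_t^m(u).$$

In classification, $t$ determines $Y$, and we take $\omega=1$. In regression,

$$\ell(Y,a)=\big\langle(Y,\|Y\|^2,1),\,(-2a,1,\|a\|^2)\big\rangle,$$

and both vectors have norm at most $2$. In either case the difference is at most four times the right side of (4) in absolute value, uniformly over decoders.

Now let $m$ be independent of the data, with $\mathbb E\,m_k=1$ for all $k$. Averaging over $T$ and $m$, and using (2) and Jensen's inequality, we obtain

$$\mathbb E_m\big|\mathcal L'(U^m)-\mathcal L'(\tilde U^m)\big|\le4\big(24\delta+2\sqrt{Le^{-3L}}\big)=O(\delta). \tag{5}$$

This includes the case $m=(1,\dots,1)$.

**Step 3: Sampling the clients.** Put

$$h_k(t,t')=H^2(Q_{k,t},Q_{k,t'}),\qquad h=\sum_kh_k,\qquad h_0=4(2L+\log N).$$

Join two cells if $h(t,t')\le h_0$. Write $t\sim t'$ if they lie in the same connected component, and let $Z$ be the component of $T$. If $t\not\sim t'$, then $h(t,t')>h_0$. If $t\sim t'$, then $h(t,t')\le N^2h_0$, because $\sqrt h$ satisfies the triangle inequality. Define

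$$\theta_k=6M\sum_t\sigma_{k,t}+3\sum_{t\sim t'}h_k(t,t'),\qquad w_k=\theta_k+\sum_{t\not\sim t'}\frac{h_k(t,t')}{h(t,t')}+\frac1K .$$

By (3) and the triangle inequality for $H$,

$$H^2(\tilde P_{k,\xi},\tilde P_{k,\xi'})\le\theta_k\quad\text{whenever }\xi,\xi'\text{ belong to the same component}. \tag{6}$$

By (2),

$$\sum_kw_k\le\Theta:=6MNL+3N^4h_0+N^2+1.$$

Set

$$\beta=2C^3e^{2L},\qquad R=(\beta\Theta e^L)^2,\qquad r_k=\max\{1,\lfloor1/(Rw_k)\rfloor\}.$$

Independently for each $k$, let $m_k=r_k$ with probability $1/r_k$, and $m_k=0$ otherwise. Then $\mathbb E\,m_k=1$, $r_k\le K$, and

$$1/r_k\le2Rw_k,\qquad r_kw_k\le1/R\ \text{ whenever }r_k>1. \tag{7}$$

We show that $Z$ can be decoded from $\tilde U^m$. For $t\not\sim t'$, the sum $\sum_km_kh_k(t,t')$ has mean $h(t,t')$. By (7), its variance is

$$\sum_k(r_k-1)h_k(t,t')^2\le h(t,t')^2/R.$$

By Chebyshev's inequality, all these sums exceed $h_0/2$, except with probability $4N^2/R\le e^{-L}$. When they do, every pair $t\not\sim t'$ satisfies

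$$\int\sqrt{dQ_t^m\,dQ_{t'}^m}=\prod_k\Big(1-\frac{h_k(t,t')}2\Big)^{m_k}\le e^{-h_0/4}=\frac{e^{-2L}}N .$$

Let $\hat Z$ be the component of the maximum-likelihood index among the measures $Q_t^m$. Under $Q_t^m$, it differs from the component of $t$ with probability at most $e^{-2L}$. By (1), its error probability under $\tilde P_\xi^m$ is at most

$$\frac2LD(\tilde P_\xi^m\|Q_T^m)+e^L\cdot e^{-2L}.$$

Erasing only decreases this divergence, so its mean over $\xi$ and $m$ is at most $6L\delta$ by (2). Hence $\mathbb P(\hat Z\ne Z)=O(\delta)$, and

$$\mathbb E_m\,\mathcal L'(\tilde U^m)\le\mathbb E_m\,\mathcal L'(\tilde U^m,Z)+O(\delta). \tag{8}$$

**Step 4: Replacing the clients one at a time.** We use Lindeberg's replacement method, which requires a smooth version of the risk.

In classification, let $g\in\mathbb R^C$ be the indicator vector of $Y$, and let $v(\pi)=\inf_a\sum_y\ell(y,a)\pi_y$ for $\pi\in\mathbb R^C$. Then $\mathcal L'(O)=\mathbb E\,v(\mathbb E[g\mid O])$. Put $\varphi(\pi)=\mathbb E\,v(\pi+\tau\zeta)$, where $\zeta$ is standard Gaussian and $\tau=e^{-L}/C$. We have $|\varphi-v|\le\tau\,\mathbb E\|\zeta\|_1\le e^{-L}$. Since $v$ is $\sqrt C$-Lipschitz, differentiating the Gaussian density bounds the operator norms of the second and third derivatives of $\varphi$ by $2\sqrt C/\tau^2\le\beta$.

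In regression, take $g=Y$ and $\varphi(\pi)=\mathbb E\|Y\|^2-\|\pi\|^2$. The same derivative bounds hold. In both cases,

$$V(O):=\mathbb E\,\varphi(\mathbb E[g\mid O])\quad\text{satisfies}\quad|V(O)-\mathcal L'(O)|\le e^{-L}. \tag{9}$$

**Lemma 8.** *Let $\|g(\xi)\|\le1$, and let the second and third derivatives of $\varphi$ have operator norms at most $\beta$. Consider a channel with $H^2(P_\xi,P_{\xi'})\le\theta$ for all $\xi,\xi'$. For any prior on $\xi$, let*

$$\Gamma_r=\mathbb E\,\varphi(\mathbb E[g\mid O_1,\dots,O_r])-\varphi(\mathbb E g),$$

*where $O_1,\dots,O_r$ are independent draws from $P_\xi$. Then $|\Gamma_r/r-\Gamma_1|\le76\,\beta\theta\sqrt{r\theta}$.*

Pass from $(1,\dots,1)$ to $m$ one coordinate at a time. At coordinate $k$, condition on $Z$, on the other multiplicities, and on the latent variables of the other clients. The posterior of $\xi$ is carried by one component, so (6) allows us to apply Lemma 8 with this posterior as the prior.

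Replacing one draw by $m_k$ draws changes the conditional expected value of $V$ by $\Gamma_{r_k}/r_k-\Gamma_1$. This is zero if $r_k=1$. Otherwise, by (7), its absolute value is at most $76\beta\theta_k/\sqrt R$. Summing over $k$ gives

$$\big|\mathbb E_mV(\tilde U^m,Z)-V(\tilde U,Z)\big|\le76\beta\Theta/\sqrt R=76e^{-L}. \tag{10}$$

**Bounding the risk.** By (5), (8), (9) and (10),

$$\mathbb E_m\mathcal L'(U^m)\le\mathbb E_m\mathcal L'(\tilde U^m,Z)+O(\delta)\le\mathcal L'(\tilde U,Z)+O(\delta).$$

Moreover, $\mathcal L'(\tilde U,Z)\le\mathcal L'(\tilde U)\le\mathcal L'(U)+O(\delta)$ by (5). Undoing the conditioning of Step 1 gives $\mathbb E_m\mathcal L(U^m)\le\mathcal L(U)+O(\delta)$. The law of $m$ was defined without reference to the loss.

**Bounding the MDL.** We return to the original data distribution. Fix all multiplicities except the $k$-th, and let $W$ consist of $Y_0$ and the latent variables of the other clients. The draws of client $k$ are i.i.d. given $(X,W)$, so

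$$\frac1{r_k}I(X;U_{k,1},\dots,U_{k,r_k}\mid W)\le I(X;U_k\mid W).$$

By the chain rule, replacing the multiplicity $1$ by the random $m_k$ does not increase the expected MDL. Doing this for every $k$ gives $\mathbb E_m\mathrm{MDL}(U^m)\le\mathrm{MDL}(U)$.

**Bounding the number of clients.** By (7), the expected number of nonzero entries of $m$ is at most $2R\Theta$. Replace $m$ by $0$ whenever it has more than $2R\Theta e^L=(Ce^L)^{O(1)}$ of them. This happens with probability at most $e^{-L}$. It therefore adds at most $e^{-L}$ to the risk, and it cannot increase the MDL. $\square$

## VI. Proof of Theorem 2

The example is a masked version of the AND problem of [14]. Let $A$ be a uniform bit, let $\kappa$ be uniform on $[K]$, and let $Y$ be Bernoulli with parameter $\alpha=2\varepsilon$, all independent. Put

$$X_k=A\oplus\mathbb 1\{Y=1,\ \kappa=k\}.$$

The label is $1$ exactly when the views disagree. Hence $U=X$ has zero risk, and its MDL is at most $\log2+\alpha\log K\le J$.

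For arbitrary encoders, let $\tau_k$ be the total variation distance between the two possible output laws of client $k$, and let $\bar\tau$ be the average of the $\tau_k$. By convexity, $\mathrm{TV}(P_{U|Y=0},P_{U|Y=1})\le\bar\tau$. Therefore

$$\mathcal L(U)=\int\min\{(1-\alpha)\,dP_{U|Y=0},\ \alpha\,dP_{U|Y=1}\}\ge\alpha(1-\bar\tau).$$

Risk at most $\varepsilon$ forces $\bar\tau\ge1/2$, so at least $K/2$ clients are active. Each $X_k$ is uniform given $Y$, and Pinsker's inequality gives $I(X_k;U_k\mid Y)\ge\tau_k^2/2$. Thus $\mathrm{MDL}_{\rm marg}(U)\ge K\bar\tau^2/2\ge K/8$. For random encoders, take expectations and use Jensen's inequality. $\square$

## VII. Proof of Theorem 5

**Upper bound.** A *candidate* consists of at most $s$ clients, each with an encoder from its family and a multiplicity in $[K]$. The number of candidates is $\mathcal N\le(1+K^22^b)^s$. Put $L=2+J/\varepsilon$ and $n_0=\lceil Ce^L/\varepsilon^2\rceil$.

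For a candidate with output $O$ and conditional laws $P_x$, use the first $n_0$ samples to form

$$\hat P=\frac1{n_0}\sum_i\delta_{Y^{(i)}}\otimes P_{X^{(i)}}.$$

Equip the candidate with a Bayes decoder for $\hat P$. Its risk is at most $\mathcal L(O)+\|\hat P-P_{Y,O}\|_1$.

We bound the last term by the soft-covering argument of [16]. Suppose $\mathrm{MDL}(O)<\infty$. The $i$-th summand has density $\mathbb 1\{y=Y^{(i)}\}\rho_i(o)/P_Y(y)$ with respect to $P_{Y,O}$, where $\rho_i=dP_{X^{(i)}}/dP_{O|Y=Y^{(i)}}$. These densities are i.i.d. with mean one.

Truncate $\rho_i$ at $e^L$. By (1), this changes the density by at most $2\,\mathrm{MDL}(O)/L$ in expected $L^1$ norm. The truncated density has expected squared $L^2$ norm at most $e^L\,\mathbb E[1/P_Y(Y)]\le Ce^L$. Hence

$$\mathbb E\|\hat P-P_{Y,O}\|_1\le\frac{4\,\mathrm{MDL}(O)}L+\sqrt{\frac{Ce^L}{n_0}}.$$

Apply Theorem 1 to encoders attaining $\mathcal L_J^*$, and average this bound over $m$. The best of the $\mathcal N$ fitted candidates then has expected risk at most $\mathcal L_J^*+6\varepsilon$.

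Select the candidate with the smallest empirical risk on $\lceil\log(2\mathcal N)/\varepsilon^2\rceil$ fresh samples. By Hoeffding's lemma, this adds at most $2\varepsilon$ in expectation. Replacing $\varepsilon$ by $\varepsilon/8$ proves the first statement.

**Lower bound.** Let $\alpha=64\varepsilon$, $N=\lfloor\frac12e^{(J-\log2)/\alpha}\rfloor$ and $K\ge9N^2$. Form $N$ disjoint blocks of $q=\lfloor K/N\rfloor$ clients, so that $q-1\ge\sqrt K$. In each block $t$, choose a client $\kappa(t)$ uniformly and independently.

Let $T=0$ with probability $1-\alpha$, and let it be uniform on $[N]$ otherwise. The views are $X_k=(T,A_k)$, where the $A_k$ are independent uniform bits. The label is $Y=A_{\kappa(T)}$ if $T\ne0$, and $Y=0$ otherwise.

Each client has a constant encoder and $N$ further encoders. The $t$-th outputs $A_k$ if $T=t$ and a blank otherwise. Let client $\kappa(t)$ use the $t$-th encoder, and let all others use the constant one. The risk is zero. The representation is a function of $(T,Y)$, so its MDL is at most $\log2+\alpha\log2N\le J$. Thus $\mathcal L_J^*=0$.

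Suppose that $n\le N\log_2(q-1)/(2\alpha)$, and fix $t\in[N]$. With probability at least $1/2$, the number $j$ of samples with $T=t$ satisfies $2^j\le q-1$. Each wrong client in block $t$ agrees with all $j$ labels with probability $2^{-j}$, independently. So with conditional probability at least $1/2$, there are $r\ge2$ consistent clients.

The posterior of $\kappa(t)$ is uniform on these clients. On a fresh sample with $T=t$, let $F$ be the fraction of them holding a $1$. Any prediction errs with probability at least $\mathbb E[F(1-F)]=(r-1)/(4r)\ge1/8$. The expected risk is therefore at least $\alpha/32=2\varepsilon$ for some choice of $\kappa$. $\square$

## VIII. Proofs of Lemmas 6–8

### A. Proof of Lemma 6

Conditioning on a sample in order to obtain near-product structure is a known idea, used for instance by Austin [17]. We combine it with the usual random covering argument of rate–distortion theory.

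Let $W$ be a second draw from $P_X$, conditionally independent of $U$. Let $Q_{k,y,w}$ be the law of $U_k$ given $(Y_0,W)=(y,w)$, and put $d(x,y,w)=\sum_kD(P_{k,x}\|Q_{k,y,w})$. Since $U_k$ is independent of $(Y_0,W)$ given $X$,

$$\mathbb E\,d(X,Y_0,W)=\sum_kI(X;U_k\mid Y_0,W)\le\sum_kI(X;U_k\mid Y_0,W_1,\dots,W_{k-1}).$$

In the last sum, $W_1,\dots,W_{k-1}$ may be replaced by $U_1,\dots,U_{k-1}$ without changing the joint law. By the chain rule, the sum equals $\mathrm{MDL}(U)\le J$.

For each $y$, draw $w_{y,1},\dots,w_{y,N_0}$ independently from $P_{U|Y_0=y}$. Fix $(x,y)$ and $z\ge0$, and consider

$$E=\Big\{w:\ d(x,y,w)\le z,\ \ \frac{dP_x}{dP_{U|Y_0=y}}(w)\le e^L\Big\}.$$

With $p=P_x(E)$, we have $P_{U|Y_0=y}(E)\ge pe^{-L}$. By convexity in $p$, the probability that no $w_{y,j}$ lies in $E$ is at most

$$(1-pe^{-L})^{N_0}\le1-p+\exp(-N_0e^{-L})\le1-p+e^{-L}.$$

Averaging over $(X,Y_0)$ and using (1) gives

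$$\mathbb P\Big(\min_jd(X,Y_0,w_{Y_0,j})>z\Big)\le\mathbb P\big(d(X,Y_0,W)>z\big)+\frac{2J}L+e^{-L}.$$

Integrate over $z\in[0,L]$. The claimed bound then holds on average for $Q_{(y,j)}=\bigotimes_kQ_{k,y,w_{y,j}}$, and hence for some choice of the $w_{y,j}$. $\square$

### B. Proof of Lemma 7

We use a truncated second moment, as in the detection of sparse signals [18]. The additional idea is to exchange the erased sets of two independent inputs.

For $B\subseteq[K]$, let $E_B$ integrate out the coordinates in $B$ under $Q$, and put $\Delta_B=\mathrm{Id}-E_B$. Since $Q$ is a product measure, the $\Delta_B$ are commuting orthogonal projections on $L^2(Q)$. Since $P_\xi$ is a product measure, $\tilde\Lambda_\xi=E_{B(\xi)}\Lambda_\xi$.

Let $F_\xi=\min\{\Lambda_\xi,e^L\}$. By (1), and because $E_B$ is a contraction on $L^1(Q)$,

$$\mathbb E\big\|\Delta_{B(\xi)}(\Lambda_\xi-F_\xi)\big\|_1\le2\,\mathbb E\|\Lambda_\xi-F_\xi\|_1\le4d/L. \tag{11}$$

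Let $\xi'$ be an independent copy of $\xi$, and write $B=B(\xi)$ and $B'=B(\xi')$. Then

$$
\begin{aligned}
\int\big\|\mathbb E[\omega(\xi)\Delta_BF_\xi]\big\|^2dQ
&\le\mathbb E\big|\langle\Delta_BF_\xi,\Delta_{B'}F_{\xi'}\rangle\big|\\
&\overset{(a)}=\mathbb E\big|\langle\Delta_{B'}F_\xi,\Delta_BF_{\xi'}\rangle\big|\\
&\overset{(b)}\le\mathbb E\|\Delta_{B'}F_\xi\|_2^2 .
\end{aligned}\tag{12}
$$

Here $(a)$ holds because the projections commute and are self-adjoint, and $(b)$ follows from Cauchy–Schwarz and symmetry. In the last expression, the set $B'$ is independent of $\xi$.

The function $E_{B'}F_\xi$ is the best $L^2$ approximation of $F_\xi$ that ignores the coordinates in $B'$. The map $z\mapsto\min\{z^2,e^L\}$ is $2e^{L/2}$-Lipschitz. Therefore

$$
\begin{aligned}
\|\Delta_{B'}F_\xi\|_2^2&\le\big\|F_\xi-\min\{E_{B'}\Lambda_\xi,e^L\}\big\|_2^2\\
&\le4e^L\big\|\sqrt{\Lambda_\xi}-\sqrt{E_{B'}\Lambda_\xi}\big\|_2^2\\
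&\le4e^L\sum_{k\in B'}D(P_{k,\xi}\|Q_k),
\end{aligned}
$$

where the last step is $H^2\le D$. By independence, the expectation of the right side is at most $4e^Ld/M$. Take the square root in (12), bound the $L^1$ norm by the $L^2$ norm, and add (11). $\square$

### C. Proof of Lemma 8

Write $G(\nu)$ for the value of $\Gamma_1$ under the prior $\nu$. We first show that

$$|G(\nu)-G(\nu')|\le76\,\beta\theta\,\mathrm{TV}(\nu,\nu'). \tag{13}$$

Fix any prior, and let $\bar P$ be the law of one draw $O$. Put $\pi=\mathbb Eg$, $\pi(o)=\mathbb E[g\mid O=o]$ and $f(o)=\pi(o)-\pi$. Then $\|f\|\le2$ and $\int f\,d\bar P=0$. Let $\gamma=\int\|f\|^2d\bar P$.

By convexity, $H^2(P_\xi,\bar P)\le\theta$ for every $\xi$. Cauchy–Schwarz, and the inequality $p\le2q+2(\sqrt p-\sqrt q)^2$, give respectively

$$\Big\|\int f\,dP_\xi\Big\|^2\le2\theta\Big(\int\|f\|^2dP_\xi+\gamma\Big),\qquad \int\|f\|^2dP_\xi\le2\gamma+8\theta .$$

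We have $\gamma=\mathbb E\langle g(\xi),\int f\,dP_\xi\rangle$. Averaging the first bound over the prior therefore gives $\gamma\le\sqrt{4\theta\gamma}$, that is, $\gamma\le4\theta$. Hence, for every $\xi$,

$$\int\|f\|^2dP_\xi\le16\theta,\qquad\Big\|\int f\,dP_\xi\Big\|\le7\theta .$$

Let $\psi(\pi,g)=\varphi(\pi)+\langle\nabla\varphi(\pi),g-\pi\rangle$. On the unit ball, its first and second derivatives in $\pi$ have norms at most $2\beta$ and $3\beta$. By Taylor's formula, the function

$$\Psi(\xi)=\int\psi(\pi(o),g(\xi))\,dP_\xi(o)-\psi(\pi,g(\xi))$$

satisfies $|\Psi(\xi)|\le2\beta\cdot7\theta+\frac32\beta\cdot16\theta=38\beta\theta$.

Now let $\nu_z=(1-z)\nu+z\nu'$, and let $\Psi_z$ be the function $\Psi$ for this prior. Let $p_z(o)$ be the density of $O$ with respect to its law under $\nu_{1/2}$, and put $b_z(o)=p_z(o)\pi_z(o)$. Both are affine in $z$, and

$$G(\nu_z)=\int p_z\,\varphi(b_z/p_z)-\varphi(\pi_z).$$

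For $0<z<1$ the integrand has a bounded derivative in $z$, and differentiation gives

$$\frac{d}{dz}G(\nu_z)=\int\Psi_z\,d(\nu'-\nu).$$

Since $G(\nu_z)$ is continuous on $[0,1]$, (13) follows.

Finally, let $\nu^{(j)}$ be the posterior after $j$ draws under the prior $\nu$. Telescoping gives $\Gamma_r=\sum_{j=0}^{r-1}\mathbb E\,G(\nu^{(j)})$. Moreover,

$$\mathbb E\,\mathrm{TV}(\nu^{(j)},\nu)=\mathbb E_\xi\,\mathrm{TV}\big(P_\xi^{\otimes j},\ \mathbb E_{\xi'}P_{\xi'}^{\otimes j}\big)\le\sqrt{j\theta}.$$

Together with (13), this proves the lemma. $\square$

## Appendix: On communicating encoders

**Hidden shared randomness.** Let the views be independent uniform bits, and let $Y$ be their parity. As in private simultaneous messages [19], the clients add a shared, uniformly random mask of even parity. Given $X$, the representation is uniform among the strings of parity $Y$. It has zero MDL and zero risk, yet any $K-1$ views are independent of $Y$.

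**Two rounds.** This example adapts the approximate index function of [10]. Let $d$ be odd, and let $A\in\{\pm1\}^d$ and $Y\in\{\pm1\}$ be uniform and independent. The first $d$ clients hold the bits of $A$. For each $v\in\{\pm1\}^d$, a further client holds $Y\operatorname{sign}\langle v,A\rangle$.

In the first round, each client $j\le d$ announces a bit $V_j$ equal to $A_j$ with probability $(1+d^{-1/2})/2$. This costs at most $1/d$ nats per client. In the second round, the client indexed by $V$ announces its view, which the server outputs. The joint MDL is at most $1+\log2$. By the central limit theorem, the error probability $\mathbb P(\langle V,A\rangle<0)$ is below $0.16$ for large $d$.

Now fix any $s\le d/2$ views. Negating $Y$ and all unobserved bits of $A$ preserves the data distribution. It also preserves an observed view indexed by $v$, unless the unobserved part of $\langle v,A\rangle$ has absolute value at most $s$. That event has probability $O(s/\sqrt d)$. Every predictor based on these views thus has risk at least $1/2-O(s^2/\sqrt d)$, which tends to $1/2$ for fixed $s$ as $d\to\infty$.
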